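# Chernoff Guidance: The Optimal Exponent for Training-free Guidance in Discrete Generative Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free guidance of a discrete flow requires the guided rate matrix, which has to be estimated from evaluations of a target predictor. The estimator of Lin et al. (2025) uses a number of samples logarithmic in the number of atoms, times the inverse fourth power of the predictor's minimum. That factor is typically exponential, and importance sampling theory limits how far independent samples can reduce it. We introduce **Chernoff guidance**, an adaptive estimator that passes this limit by an exponential factor. It covers any predictor, including a hard constraint, that is dominated by the exponential of a function with bounded differences. For a factorized posterior and a log-predictor that changes by at most $d_i$ with atom $i$, the leading factor in its cost is at most $\prod_i\cosh(d_i/4)$. No algorithm has a smaller worst-case exponent. For small $d_i$, this exponent is one quarter of what every non-adaptive estimator needs. We also treat weakly dependent posteriors, and property targets at every temperature.

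## 1 Introduction

Flow and diffusion models are often steered at inference time by an existing property predictor, with no retraining. For discrete variables such as atom types, this means replacing the rate matrix of the flow by a guided one. With $n$ atoms and a set $\mathcal A$ of types, each entry is an average over $|\mathcal A|^n$ molecules.

TFG-Flow (Lin et al., 2025) estimates these averages by self-normalized importance sampling. Its central guarantee, Theorem 3.4 of that paper, gives entrywise error $\varepsilon$ at time $t$ with probability $1-\delta$. The sample size in its proof is

$$
K=\frac{8}{\underline f^{\,4}(1-t)^4\varepsilon^2}\log\frac{4n|\mathcal A|}{\delta},\tag{1}
$$

where $\underline f$ is the infimum of the predictor $f\le 1$. If each atom can change $\log f$ by one, then $\underline f^{-4}$ can be $e^{4n}$. For a hard constraint it is infinite.

Sharper analyses replace this factor by the exponential of a KL divergence (Chatterjee & Diaconis, 2018), or by a function of the coverage profile (Block & Shetty, 2026). These analyses come with lower bounds, so further progress requires a different way of choosing evaluation points. Adaptive evaluation was recently studied for Lipschitz tilts of a Gaussian (arXiv:2612.35381). That setting includes neither categorical posteriors nor predictors that jump or vanish.

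This paper determines the optimal exponent for discrete guidance. The contributions are the following.

- We replace $\underline f^{-4}$ by an instance-dependent quantity $H^\star$, which measures the slack in a Chernoff bound (Theorem 3.2). The predictor may vanish, and the bound has no explicit dependence on $|\mathcal A|$.
- We prove a lower bound with the same exponent for all adaptive algorithms, for uniform posteriors on every alphabet. We also prove an exponentially larger lower bound for all non-adaptive algorithms (Theorem 3.3).
- For the scalar property targets of TFG-Flow and for hard thresholds, we show that the cost of rejection sampling can be multiplied by McDiarmid's tail bound (Corollary 4.2).

## 2 Preliminary

Throughout, $C$ denotes an absolute constant that may change between occurrences.

### 2.1 The guided rate matrix

Fix $t<1$ and a noisy molecule. As in Algorithm 1 of Lin et al., the predicted coordinates are held fixed during discrete guidance. Let $\mathcal A$ be the finite set of clean atom types, and let $p$ be the model's posterior on $\mathcal A^n$. For a predictor $f\ge0$ of the target $c$, put

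$$
Z=\mathbb E_pf>0,\qquad \pi=fp/Z .
$$

By Proposition 3.3 of Lin et al., the guided rate matrix is

$$
R_t(a_t^{(i)},b\mid c)=\frac{\mathbf 1\{\text{atom }i\text{ is masked}\}}{1-t}\,\pi_i(b),\tag{2}
$$

where $\pi_i$ is the $i$-th marginal of $\pi$. It therefore suffices to estimate all marginals with error less than $\eta:=(1-t)\varepsilon$.

### 2.2 Bounded differences and Chernoff factors

**Guides.** A *guide* for $f$, with sensitivities $d_1,\dots,d_n$, is a function $s:\mathcal A^n\to\mathbb R$ such that

$$
f\le e^s,\qquad |s(x)-s(y)|\le\sum_i d_i\mathbf 1\{x_i\ne y_i\}.
$$

Write $V=\sum_id_i^2$ and $L=\max_id_i$. Every $f\le1$ has the guide $s=0$, and every positive $f$ has the guide $\log f$.

**Posteriors.** We treat three cases. Each has a variance parameter $U$ and *Chernoff factors* $\Gamma_\beta$, for $\beta\in[0,1]$.

**(I) Factorized.** Here $p=p_1\otimes\dots\otimes p_n$, as when a network returns one categorical distribution per atom. Set $U=V$ and

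$$
\lambda_i(\beta)=\max_{\operatorname{osc}h\le d_i}\frac{(\mathbb E_{p_i}e^h)^\beta}{\mathbb E_{p_i}e^{\beta h}},\qquad \Gamma_\beta=\prod_i\lambda_i(\beta),
$$

where $h:\mathcal A\to\mathbb R$ and $\operatorname{osc}h=\max h-\min h$.

**(II) Weakly dependent.** Here $p$ satisfies approximate tensorization of entropy (Caputo et al., 2015) with a constant $\alpha\ge1$:

$$
\operatorname{Ent}_pF\le\alpha\sum_i\mathbb E_p\operatorname{Ent}_{p(\cdot\mid x_{-i})}F\qquad\text{for all }F\ge0,
$$

where $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Set $U=\alpha V$ and $\Gamma_\beta=e^{\beta(1-\beta)U/8}$.

**(III) Arbitrary.** Here $p$ is unrestricted, $f\le1$ and $s=0$. Set $U=0$ and $\Gamma_\beta=1$.

**Standard facts.** If $\operatorname{osc}h\le d$, then $\Lambda(u)=\log\mathbb Ee^{uh}$ satisfies $0\le\Lambda''\le d^2/4$, because $\Lambda''$ is a variance of $h$. In all three cases,

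$$
\mathbb E_pe^{u(s-\mathbb E_ps)}\le e^{u^2U/8}\qquad(u\in\mathbb R).\tag{3}
$$

This is McDiarmid's (1989) bound in case (I), and follows from Herbst's argument (Ledoux, 2001) in case (II).

**Lemma 2.1 (Size of the Chernoff factors; proof in App. B.1).** *We have $0\le\log\lambda_i(\beta)\le\beta(1-\beta)d_i^2/8$, and $\log\lambda_i$ is $d_i^2/8$-Lipschitz. Moreover,*

$$
\lambda_i(\beta)\le\cosh(d_i/4).
$$

*Equality holds at $\beta=1/2$ if some set of types has $p_i$-probability $1/(1+e^{d_i/2})$.*

## 3 Methodology

**Problem setup.** A *query* at $x$ returns $f(x)$ and $s(x)$. In the guidance example of Section 4.2, both come from one call to the property network. The algorithm can sample from $p$, and in case (II) from its one-site conditionals. We count queries. The governing quantity is

$$
H^\star=\max_{0\le\beta\le1}\ \Gamma_\beta\,\frac{\mathbb E_pe^{\beta s}}{Z^\beta}\ \ge 1 .\tag{4}
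$$

The algorithm is given the sensitivities, $\alpha$ in case (II), and a bound $H\ge H^\star$. This bound plays the role of $\underline f$ in (1). Define

$$
v=\lceil2+U+2\log H\rceil,\qquad
Q=\begin{cases}v^6e^L&\text{in case (I)},\\ \alpha nv^3e^L&\text{in case (II)},\\ 1&\text{in case (III)}.\end{cases}
$$

### 3.1 The envelope: connecting the guided and unguided posteriors

The measure $\pi$ may sit in a region that samples from $p$ almost never reach. The main idea is to deform $\pi$ gradually into $p$, keeping the density at stage $\beta$ below $\Gamma_\beta(e^s/Z)^\beta$. The deformation depends on $\pi$ and is unknown to the algorithm. Its upper bound, however, is computable up to the value of $Z$, and has mass at most $H^\star$.

For a guess $\theta$ of $Z$, we therefore define the envelope

$$
W_\theta(x)=\sum_{k=0}^v\Gamma_{k/v}\left(e^{s(x)}/\theta\right)^{k/v}.
$$

**Block moves.** In case (I), scan the atoms from left to right. Cut them into maximal intervals that are singletons or have $\sum d_i^2\le1/v$. Two consecutive blocks together have $\sum d_i^2>1/v$, so the number of blocks is $J\le2vV+1\le2v^2$. In case (II), use singletons. In case (III), use one block containing all atoms.

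Let $x\sim p$, and obtain $x'$ by redrawing block $B$ from its conditional law under $p$. Define

$$
D_B(\psi)=\mathbb E\left[\min\{W_Z(x),W_Z(x')\}\,(\psi(x)-\psi(x'))^2\right],
$$

and let $D(\psi)$ be the average of $D_B(\psi)$ over the blocks.

**Proposition 3.1 (Energy inequality; proof in App. B.2 and B.3).** *For every $\psi:\mathcal A^n\to\mathbb R$,*

$$
\left(\mathbb E_\pi|\psi-\mathbb E_p\psi|\right)^2\le C\,Q\,D(\psi).
$$

### 3.2 Chernoff guidance: estimating the rate matrix

Set

$$
\Psi=1+\frac f\theta+\frac{W_\theta}{(v+1)H}.
$$

Start a chain at $X_0\sim p$. At each step it holds with probability $1/2$. Otherwise it redraws a uniformly chosen block, and accepts the result $x'$ with probability $\min\{1,\Psi(x')/\Psi(x)\}$. From $T$ states, form

$$
\langle g\rangle=\frac1T\sum_{j=0}^{T-1}\frac{g(X_j)}{\Psi(X_j)},\qquad
\hat Z=\frac{\langle f\rangle}{\langle1\rangle},\qquad
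\hat\pi_i(b)=\frac{\langle f\,\mathbf 1\{x_i=b\}\rangle}{\langle f\rangle},\tag{5}
$$

with $0/0=0$. Algorithm 1 (App. A) halves $\theta$ until it is comparable to $Z$, and takes medians over independent chains.

**Theorem 3.2 (Cost of Chernoff guidance; proof in App. B.4).** *Let $\varepsilon,\delta\in(0,1)$ and $H\ge H^\star$. In each of the cases (I)–(III), Algorithm 1 makes at most*

$$
C\,v^2Q\cdot\frac{H}{(1-t)^2\varepsilon^2}\,\log\frac{nv}{\delta}
$$

*queries, and its output satisfies*

$$
\mathbb P\left(\sup_{i,b}\left|\hat R_t(a_t^{(i)},b\mid c)-R_t(a_t^{(i)},b\mid c)\right|<\varepsilon\right)\ge1-\delta .
$$

In case (III), $H^\star=1/Z\le1/\underline f$. Thus the trivial guide already gives a bound that is at most a constant multiple of (1). That case only recovers the standard importance sampling rate, up to logarithms. The new content lies in cases (I) and (II).

### 3.3 Lower bounds: the optimal exponent and the value of adaptivity

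For $\kappa\ge1$, let $\mathcal F(\kappa)$ be the class of pairs $(f,s)$ with the given sensitivities and with $\mathbb E_pe^s\le\kappa Z$. The case $f=e^s$ has $\kappa=1$. By Jensen's inequality, every pair in this class satisfies

$$
H^\star\le\Gamma(\kappa):=\max_{0\le\beta\le1}\Gamma_\beta\,\kappa^\beta.\tag{6}
$$

**Theorem 3.3 (Lower bounds; proof in App. B.5).** *Suppose that all $n\ge2$ atoms are masked, $p$ is a product, and $p_2,\dots,p_n$ are uniform on $\mathcal A$. Fix a type $b_0$, put $q=p_1(b_0)$ and $a=\min\{1,d_1\}$, and assume*

$$
0<(1-t)\varepsilon\le q(1-q)a/24 .
$$

*Consider a randomized algorithm that knows $p$, the $d_i$ and $\kappa$, and makes at most $K$ queries. Suppose that on every pair in $\mathcal F(\kappa)$ its entrywise error is less than $\varepsilon$ with probability at least $3/4$.*

*(a) If $\kappa\le|\mathcal A|^{n-1}$, then*

$$
K\ge\left\lfloor\frac{\Gamma(\kappa)}{24\cosh(d_1/4)}\right\rfloor .
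$$

*(b) If the query points are chosen before any answer is seen, then already for $\kappa=1$,*

$$
K\ge\tfrac12e^{I-\sqrt V-1},\qquad I=\sum_{i\ge2}\ \max_{\operatorname{osc}h\le d_i}\mathrm{KL}(p_i^h\,\|\,p_i),
$$

*where $p_i^h\propto e^hp_i$.*

Part (b) covers every estimator computed from independent samples, and also stratified and quasi-Monte Carlo designs.

## 4 Applications

### 4.1 Predictors with bounded log-differences

**Guidance target.** First let $f=e^s$. Combining Lemma 2.1, Theorem 3.2 and (6) gives the following.

**Corollary 4.1.** *For every product posterior, the guided rate matrix can be estimated with error less than $\varepsilon$, with probability at least $1-\delta$, using*

$$
C(1+V)^8e^L\cdot\frac{\prod_i\cosh(d_i/4)}{(1-t)^2\varepsilon^2}\,\log\frac{n(2+V)}\delta
$$

*evaluations of $f$.*

**Baselines.** For uniform $p_i$ on an alphabet of even size, taking $h=\pm d_i/2$ on two halves shows that the $i$-th term of $I$ is at least

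$$
\tfrac{d_i}2\tanh\tfrac{d_i}2-\log\cosh\tfrac{d_i}2=d_i^2/8-O(d_i^4).
$$

The table compares worst-case leading factors for such posteriors, with $\max f=1$.

| Estimator | $L\to0$, $V\to\infty$ | All $d_i=1$, large $n$ |
|---|---|---|
| Bound (1) | $e^{4\sum_id_i}$ | about $54.6^n$ |
| Any non-adaptive estimator | at least $e^{(1-o(1))V/8}$ | at least $1.11^n$ |
| Chernoff guidance | at most $e^{V/32}$ | at most $1.032^n$ |

**Results analysis.** For uniform posteriors and fixed, sufficiently small accuracy, Theorems 3.2 and 3.3 show that the query complexity of $\mathcal F(\kappa)$ is $\Gamma(\kappa)$, for $1\le\kappa\le|\mathcal A|^{n-1}$. The two bounds differ by a factor $e^{O(L)}\operatorname{poly}(1+V+\log\kappa)\log n$.

As the alphabet grows, $\Gamma(1)$ tends to $\prod_i\cosh(d_i/4)$, by the equality case of Lemma 2.1. Hence the exponent in Corollary 4.1 is optimal for sensitivities of every fixed size.

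The cost $\Gamma(\kappa)$ can also be exponentially smaller than $\kappa\,\Gamma(1)$, which one would pay by first sampling from the tilt by $e^s$ and then rejecting. Indeed, Lemma 2.1 gives $\Gamma(\kappa)=\kappa$ whenever $\kappa\ge e^{V/8}$.

### 4.2 Property targets and hard constraints

**Guidance target.** Let $\mathcal E$ be a scalar property network with sensitivities $e_i$, not all zero. Put $U_0=\sum_ie_i^2$ in case (I), and $U_0=\alpha\sum_ie_i^2$ in case (II). Consider

$$
f=\exp\left(-(\mathcal E-c)^2/\tau\right)\quad(\tau>0),\qquad\text{or}\qquad 0\le f\le\mathbf 1\{\mathcal E\ge c\}\quad(\tau=0).
$$

The first is the energy-based target of TFG-Flow with a temperature. The second allows a threshold combined with an arbitrary validity filter. Suppose that $0\le\Delta\le c-\mathbb E_p\mathcal E$. Targets below the mean are handled by changing signs.

**Corollary 4.2.** *Let $\gamma=2\Delta/(\tau+U_0/2)$. Then $s=\gamma(\mathcal E-c)+\gamma^2\tau/4$ is a guide with sensitivities $\gamma e_i$, and*

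$$
H^\star\le\frac1Z\exp\left(-\frac{\Delta^2}{\tau+U_0/2}\right).
$$

*With this value of $H$, we have $v=O(\log(e/Z))$.*

*Proof.* For $\tau>0$, we have $-u^2/\tau\le\gamma u+\gamma^2\tau/4$ for all real $u$. For $\tau=0$, we have $\mathbf 1\{u\ge0\}\le e^{\gamma u}$. Thus $f\le e^s$.

Lemma 2.1 and (3) give

$$
\Gamma_\beta\,\mathbb E_pe^{\beta s}/Z^\beta\le\left(e^{\mathbb E_ps+U/8}/Z\right)^\beta .
$$

The base is at least one by (3), so the maximum is at $\beta=1$. Since $U=\gamma^2U_0$,

$$
\mathbb E_ps+U/8\le-\gamma\Delta+\tfrac14\gamma^2(\tau+U_0/2)=-\frac{\Delta^2}{\tau+U_0/2}.
$$

Finally, $H^\star\ge1$ implies $U\le8\Delta^2/(\tau+U_0/2)\le8\log(1/Z)$. ∎

**Results analysis.** For an indicator predictor, independent sampling needs order $1/Z$ draws to see one nonzero weight. In case (I), Corollary 4.2 multiplies this leading factor by McDiarmid's tail bound $e^{-2\Delta^2/U_0}$. If the $e_i$ are equal and $c$ lies in the range of $\mathcal E$, then $L\le4$. The cost is then polynomial in $n$ and $\log(1/Z)$ whenever the tail bound is within a polynomial factor of $Z$. No other structure of the network is needed.

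## 5 Discussions and Limitations

Earlier work is discussed in App. C. The results locate the exponential cost of discrete guidance. Non-adaptive estimators must pay a KL divergence in the exponent, while adaptive estimators pay only a Chernoff information.

Several limitations remain.

- The chains are sequential, whereas the estimator of Lin et al. runs in one batch.
- The polynomial factors are large and have not been optimized. We make no empirical claim.
- The algorithm needs bounds on the sensitivities and on $H^\star$.
- The lower bounds concern fixed accuracy and the product posteriors of Theorem 3.3. We do not determine the joint dependence on $\varepsilon$ and $\Gamma(\kappa)$, or the optimal dependence on $\alpha$.
- The guarantee concerns the rate matrix defined by the supplied posterior. It does not account for error in that posterior, including error caused by factorizing it.

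# Appendix

## A Pseudo code for Chernoff guidance

**Algorithm 1.** Here $C_1$ and $C_2$ are sufficiently large absolute constants.

1. Set $\eta=(1-t)\varepsilon$ and $T=\lceil C_1vQH/\eta^2\rceil$. Let $N$ be the least odd integer above $C_2\log(nv/\delta)$.
2. Query $N$ independent samples from $p$. Let $\bar s$ be the median of their guide values, and set $\theta=e^{\bar s+2v}$.
3. Repeat at most $7v$ times:
   - Run $N$ independent copies of the chain of Section 3.2, each with $T$ states.
   - Compute (5) for each copy.
   - If the median of $\hat Z$ exceeds $\theta/4$, leave the loop. Otherwise halve $\theta$.
4. Take entrywise medians of the last $N$ estimates $\hat\pi_i(b)$, and substitute them into (2).

Computing the factors $\Gamma_\beta$ requires no queries.

## B Omitted Mathematical Derivations

Write $r=s-\log Z$ and $W=W_Z$. Since $\Gamma_0=\Gamma_1=1$, we have

$$
f/Z\le e^r,\qquad W\ge1,\qquad \mathbb E_pr\le\log\mathbb E_pe^r\le\log H.\tag{7}
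$$

### B.1 Proof of Lemma 2.1

Fix $h$ with $\operatorname{osc}h\le d$, and put $\chi(\beta)=\beta\Lambda(1)-\Lambda(\beta)$. This function vanishes at $0$ and $1$, so

$$
\chi(\beta)=\int_0^1\min\{u,\beta\}\,(1-\max\{u,\beta\})\,\Lambda''(u)\,du.\tag{8}
$$

Hence $0\le\chi(\beta)\le\beta(1-\beta)d^2/8$. Also,

$$
|\chi'(\beta)|\le\int_0^1|\Lambda'(u)-\Lambda'(\beta)|\,du\le d^2/8 .
$$

Maximizing over $h$ gives the first two claims.

For the next claim, shift $h$ into $[0,d]$. Replace $e^h$ by a variable in $\{1,e^d\}$ with the same mean. By concavity, this does not increase $\mathbb Ee^{\beta h}$. If the new variable is constant, then $\chi=0$. Otherwise,

$$
\Lambda''(u)=\tfrac{d^2}4\operatorname{sech}^2(u_0+ud/2)
$$

for some $u_0$. Its integral over any interval of length $\ell$ is at most $d\tanh(\ell d/4)$.

The kernel in (8) is a tent of height at most $1/4$. Its superlevel set at height $z\le1/4$ is an interval of length at most $1-4z$. Therefore

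$$
\chi(\beta)\le\int_0^{1/4}d\tanh\big((1-4z)d/4\big)\,dz=\log\cosh(d/4).
$$

Finally, let $h=d\mathbf 1_S$, where $S$ has probability $1/(1+e^{d/2})$. Then $\mathbb Ee^h=e^{d/2}$ and $\mathbb Ee^{h/2}=2e^{d/2}/(1+e^{d/2})$, which gives equality. ∎

### B.2 Proof of Proposition 3.1 for factorized posteriors

We first construct a coupling at one atom.

**Lemma B.1 (Weighted coupling).** *Let $\rho\ge0$ satisfy $\mathbb E_{p_i}\rho=1$, and let $\beta\in[0,1]$. There is a Markov kernel $\mathsf k$ on $\mathcal A$ such that, for every $y$,*

$$
\sum_{x:\rho(x)>0}p_i(x)\rho(x)^{1-\beta}e^{\beta d_i\mathbf 1\{x\ne y\}}\,\mathsf k(x,y)\le\lambda_i(\beta)\,p_i(y).
$$

*For $\beta=1$, it can be taken to be the identity.*

*Proof.* The case $\beta=1$ is immediate. Otherwise put $\lambda=\lambda_i(\beta)$, $w=\rho^{1-\beta}$ and $h=d_i\mathbf 1\{w>\lambda\}$. By Hölder's inequality and the definition of $\lambda$,

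$$
\mathbb E_{p_i}[we^{\beta h}]\le(\mathbb E_{p_i}e^h)^\beta\le\lambda\,\mathbb E_{p_i}e^{\beta h}.
$$

Rearranging gives

$$
e^{\beta d_i}\,\mathbb E_{p_i}(w-\lambda)_+\le\mathbb E_{p_i}(\lambda-w)_+.\tag{9}
$$

If the right side is zero, the identity kernel works. Otherwise, let $\mathsf k$ stay at $x$ with probability $\min\{1,\lambda/w(x)\}$. With the remaining probability, it draws from the law proportional to $p_i(\lambda-w)_+$.

Staying contributes $p_i(y)\min\{w(y),\lambda\}$ to the sum. By (9), moving contributes at most $p_i(y)(\lambda-w(y))_+$. These two bounds add to $\lambda p_i(y)$. ∎

**Step 1: tensorization.** On the support of $\pi$, define

$$
\rho_i(x_{\le i})=\frac{\pi(x_i\mid x_{<i})}{p_i(x_i)},\qquad M_j=\prod_{i\le j}\rho_i=\mathbb E_p[f/Z\mid x_{\le j}].
$$

By Jensen's inequality, (3) and (7),

$$
\mathbb E_\pi M_j\le\mathbb E_p(f/Z)^2\le\mathbb E_pe^{2r}\le H^2e^{V/2}\le e^v.\tag{10}
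$$

Fix $\mathbf b\in[0,1]^n$ and draw $X\sim\pi$. Given $X$, draw the $Y_i$ independently. To draw $Y_i$, apply to $X_i$ the kernel of Lemma B.1 for the density $\rho_i(X_{<i},\cdot)$ and the exponent $b_i$. Put

$$
\Xi=\prod_i\left(\rho_i(X_{\le i})\,e^{-d_i\mathbf 1\{X_i\ne Y_i\}}\right)^{b_i}.
$$

Sum over $x_n,x_{n-1},\dots,x_1$ in this order, using Lemma B.1 each time. This gives

$$
\mathbb E\left[\mathbf 1\{Y=y\}/\Xi\right]\le p(y)\prod_i\lambda_i(b_i).\tag{11}
$$

For $\mathbf b=\mathbf 1$ we have $Y=X$. For $\mathbf b=\mathbf 0$, inequality (11) forces $Y\sim p$.

From now on, take $b_i=\beta+v^{-1}\mathbf 1\{i\le j\}$, where $\beta\in\{0,1/v,\dots,1-1/v\}$ and $0\le j\le n$. Lemma 2.1 gives

$$
\prod_i\lambda_i(b_i)\le\min\{e^{1/8}\Gamma_\beta,\ e^v\}.\tag{12}
$$

We have $M_n(X)\le e^{r(X)}$ and $r(X)-\sum_id_i\mathbf 1\{X_i\ne Y_i\}\le r(Y)$. Hence

$$
\Xi\le e^{\beta r(Y)}M_j(X)^{1/v}.\tag{13}
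$$

Also $\Xi\le M_n(X)^\beta M_j(X)^{1/v}$. Since $\beta+1/v\le1$, Hölder's inequality and (10) give $\mathbb E\,\Xi\le e^v$.

**Step 2: redrawing a block changes the guide little.** Obtain $Y'$ from $Y$ by redrawing a block $B$ from $p$, with fresh randomness. Let $\mathbb E_0$ denote expectation for the corresponding pair when its first component has law $p$. For $F\ge0$, Cauchy–Schwarz, (11) and (12) give

$$
\mathbb EF(Y,Y')\le(\mathbb E\,\Xi)^{1/2}\,(\mathbb E[F^2/\Xi])^{1/2}\le e^v(\mathbb E_0F^2)^{1/2}.\tag{14}
$$

Put $\zeta=r(Y)-r(Y')$. If $B$ is a singleton, then $\zeta\le L$.

Otherwise $\sum_{i\in B}d_i^2\le1/v$. Condition on the atoms outside $B$, and apply McDiarmid's bound to the two independent copies of the block. This gives $\mathbb E_0e^{u\zeta}\le e^{u^2/(4v)}$. By (14), $\mathbb Ee^{2v\zeta}\le e^{3v}$, and Jensen's inequality yields $\mathbb Ee^{2\zeta}\le e^3$. In both cases,

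$$
\mathbb Ee^{2\zeta_+}\le22\,e^{2L}.\tag{15}
$$

**Step 3: the cost of one move.** Put $\omega=e^{\beta\min\{r(Y),r(Y')\}}$. By (13), $\Xi/\omega\le M_j(X)^{1/v}e^{\zeta_+}$. Since $v\ge2$, (10) gives $\mathbb EM_j(X)^{2/v}\le e^2$. Together with (15), this gives $\mathbb E[\Xi/\omega]\le13e^L$.

Now use Cauchy–Schwarz, (11), (12) and the bound $\Gamma_\beta\,\omega\le\min\{W(Y),W(Y')\}$:

$$
\left(\mathbb E|\psi(Y)-\psi(Y')|\right)^2
\le\mathbb E\left[\frac\Xi\omega\right]\mathbb E\left[\frac{\omega\,(\psi(Y)-\psi(Y'))^2}{\Xi}\right]
\le15e^LD_B(\psi).\tag{16}
$$

**Step 4: the whole path.** Move $\mathbf b$ from $\mathbf 1$ to $\mathbf 0$ in $v$ sweeps. Each sweep lowers the blocks by $1/v$, one at a time, starting with the last block. Every vector encountered has the form used above.

Realize all the resulting $Y$'s on one probability space: given $X$, draw one independent value for each atom and each level $k/v$. Consecutive $Y$'s then agree outside one block, so both can be compared with the same $Y'$. Applying (16) twice for each move gives

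$$
\mathbb E|\psi(X)-\psi(Y^{\mathbf 0})|\le2v\sum_B\sqrt{15e^LD_B(\psi)}\le2vJ\sqrt{15e^LD(\psi)}.
$$

The endpoint $Y^{\mathbf 0}$ has law $p$. The Efron–Stein inequality for the independent blocks, together with $W\ge1$, gives $\operatorname{Var}_p\psi\le\frac12\sum_BD_B(\psi)$. The triangle inequality and $J\le2v^2$ finish the proof. ∎

### B.3 Proof of Proposition 3.1 in the remaining cases

In case (III), $W\ge1/Z$ and $f\le1$. Thus

$$
(\mathbb E_\pi|\psi-\mathbb E_p\psi|)^2\le\operatorname{Var}_p(\psi)/Z\le D(\psi).
$$

Now consider case (II). Round $\beta$ to an adjacent multiple of $1/v$, upward if $r(x)\ge0$ and downward otherwise. Since $\log\Gamma_\beta$ is $U/8$-Lipschitz, we get

$$
\Gamma_\beta e^{\beta r}\le2W\qquad(0\le\beta\le1).\tag{17}
$$

**Step 1: entropy at one atom.** Let $\varphi\ge0$ and $F=e^{\beta(r-\varphi)}$. Fix $i$ and $x_{-i}$, and let $q=p(\cdot\mid x_{-i})$. Define probability measures $\sigma\propto Fq$ and $\nu\propto e^{\beta r}q$. The variational formula for relative entropy gives

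$$
\begin{aligned}
\mathrm{KL}(\sigma\|q)&=\mathrm{KL}(\sigma\|\nu)+\mathbb E_\sigma\log(\nu/q)\\
&\le(1+v)\,\mathrm{KL}(\sigma\|\nu)+v\log\mathbb E_q(\nu/q)^{1+1/v}\\
&\le(1+v)\,\mathrm{KL}(\sigma\|\nu)+(1+1/v)\beta^2d_i^2/8 .
\end{aligned}
$$

The last line holds because $u\mapsto\log\mathbb E_q(\nu/q)^u$ vanishes at $0$ and $1$, and has second derivative at most $\beta^2d_i^2/4$.

Use primes for an independent copy. For any function $g\le0$, we have $\operatorname{Ent}e^g\le\operatorname{Cov}(e^g,g)\le\frac12\mathbb E(g-g')^2$. Hence

$$
\begin{aligned}
\mathbb E_qF\cdot\mathrm{KL}(\sigma\|\nu)&=\mathbb E_qe^{\beta r}\cdot\operatorname{Ent}_\nu e^{-\beta\varphi}\\
&\le\frac{\beta^2}{2\,\mathbb E_qe^{\beta r}}\,\mathbb E_{q\otimes q}\left[e^{\beta(r+r')}(\varphi-\varphi')^2\right]\\
&\le\frac{\beta^2e^L}{\Gamma_\beta}\,\mathbb E_{q\otimes q}\left[\min\{W,W'\}(\varphi-\varphi')^2\right].
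\end{aligned}
$$

The last line uses (17) and $e^{\beta\max\{r,r'\}}\le e^L\,\mathbb E_qe^{\beta r}$.

**Step 2: a differential inequality.** Put

$$
z(\beta)=\mathbb E_pF,\qquad G(\beta)=\frac{\log z(\beta)}\beta,\qquad A(\varphi)=2\alpha n(1+v)e^LD(\varphi).
$$

Since $\operatorname{Ent}_qF=\mathbb E_qF\cdot\mathrm{KL}(\sigma\|q)$, Step 1 and approximate tensorization give

$$
G'(\beta)=\frac{\operatorname{Ent}_pF}{\beta^2z(\beta)}\le\frac{U+1}8+\frac{A(\varphi)}{2\,\Gamma_\beta\,z(\beta)}.\tag{18}
$$

Suppose that $\pi(\varphi=0)\ge m>0$ and $A(\varphi)\le m$. Let $S=U/8+2$ and $\ell(\beta)=\log m-S(1-\beta)$. By (7), $G(1)\ge\ell(1)$.

At any point where $G\ge\ell$, we have $\Gamma_\beta z(\beta)\ge m^\beta e^{-2\beta(1-\beta)}\ge me^{-1/2}$. There, (18) gives $G'<S$. Thus $G-\ell$ has negative derivative wherever it is nonnegative, so it cannot reach zero from below. It follows that $G\ge\ell$ on $(0,1]$.

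Let $\beta\downarrow0$, so that $G(\beta)\to\mathbb E_p(r-\varphi)$. Using (7), we obtain

$$
\mathbb E_p\varphi\le S+\log H+\log(1/m)\le v+\log(1/m).
$$

Rescaling $\varphi$ removes the assumption on $A(\varphi)$. Every $\varphi\ge0$ with $\pi(\varphi=0)\ge m$ therefore satisfies

$$
\mathbb E_p\varphi\le\big(v+\log(1/m)\big)\sqrt{A(\varphi)/m}.\tag{19}
$$

**Step 3: integrating quantiles.** Assume $\mathbb E_p\psi=0$. Let $u(m)$ be the largest $u$ with $\pi(\psi\ge u)\ge m$. The function $\varphi=(u(m)-\psi)_+$ has $\mathbb E_p\varphi\ge u(m)$ and $A(\varphi)\le A(\psi)$. By (19),

$$
\mathbb E_\pi\psi_+=\int_0^1u(m)_+\,dm\le(2v+4)\sqrt{A(\psi)}.
$$

Apply the same bound to $-\psi$, add, and square. ∎

### B.4 Proof of Theorem 3.2

First fix $\theta\ge Z$. Then $m_\theta:=\mathbb E_p\Psi$ lies in $[1,3]$. The chain is reversible for $\mu=\Psi p/m_\theta$, and $p\le3\mu$. Its transition operator $P$ is positive semidefinite because the chain is lazy.

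Since $W_\theta\ge(Z/\theta)W$, its Dirichlet form satisfies

$$
\mathcal D_\mu(\psi)=\frac1{4m_\theta}\,\mathbb E\left[\min\{\Psi(x),\Psi(x')\}(\psi(x)-\psi(x'))^2\right]\ge\frac{Z\,D(\psi)}{12\,\theta(v+1)H}.\tag{20}
$$

Here $x\sim p$, and $x'$ is obtained by redrawing a uniform block.

**Centered averages are small.** Suppose that either $g=f-Z$, or $\mathbb E_pg=0$ and $|g|\le2f$. Put $h=g/\Psi$. In both cases,

$$
|\mathbb E_\mu[h\psi]|\le2Z\,\mathbb E_\pi|\psi-\mathbb E_p\psi| .
$$

By Proposition 3.1 and (20),

$$
(\mathbb E_\mu[h\psi])^2\le A\,\mathcal D_\mu(\psi),\qquad A=CvQH\theta^2 .
$$

Take $\psi=(1+z-P)^{-1}h$ with $z>0$. Then $\mathcal D_\mu(\psi)\le\mathbb E_\mu[h\psi]$, so $\mathbb E_\mu[h\psi]\le A$. Expanding the resolvent and letting $z\downarrow0$ gives $\sum_{l\ge0}\mathbb E_\mu[hP^lh]\le A$, where every term is nonnegative.

The stationary second moment of $\langle g\rangle$ is therefore at most $2A/T$. For the chain started from $p\le3\mu$,

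$$
\mathbb E\langle g\rangle^2\le6A/T.\tag{21}
$$

Fix an atom $i$, and put $z_b=\langle f\,(\mathbf 1\{x_i=b\}-\pi_i(b))\rangle$. For any signs $\sigma_b$, the sum $\sum_b\sigma_bz_b$ equals $\langle g\rangle$ for an admissible $g$. Averaging (21) over independent uniform signs gives

$$
\mathbb E\sum_bz_b^2\le6A/T.\tag{22}
$$

**The denominator is not small.** Consider the stationary chain and put $w_j=1/\Psi(X_j)$. Call $j$ *bad* if $w_j+\dots+w_{j+T-1}\le T/30$. All bad indices in $[0,T)$ lie in the window of the first one, so their total weight is at most $T/30$.

By stationarity, $\mathbb E_\mu[w_0\mathbf 1\{0\text{ is bad}\}]\le1/30$. Since $dp/d\mu=m_\theta/\Psi$, the chain started from $p$ satisfies

$$
\mathbb P\big(\langle1\rangle\le1/30\big)\le1/10.\tag{23}
$$

**One chain.** For large $C_1$, Markov's inequality and (21)–(23) show that, for each fixed $i$, the event

$$
\mathcal G_i=\left\{\langle1\rangle>\tfrac1{30},\quad|\langle f-Z\rangle|\le\tfrac{\eta\theta}{1000},\quad\max_b|z_b|\le\tfrac{\eta\theta}{1000}\right\}
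$$

has probability at least $3/4$. On this event, $|\hat Z-Z|\le0.03\,\theta$. If also $\theta\le5Z$, then $\langle f\rangle\ge Z/30-Z/200\ge Z/40$, and so

$$
\max_b|\hat\pi_i(b)-\pi_i(b)|=\max_b|z_b|/\langle f\rangle\le\eta/5.\tag{24}
$$

**Calibration and medians.** By (3), $p(|s-\mathbb E_ps|>v)\le2e^{-4}<1/4$. Hoeffding's inequality therefore gives $|\bar s-\mathbb E_ps|\le v$, except with probability $e^{-N/8}$. By (3) and (7), $|\log Z-\mathbb E_ps|\le v$. Outside that exceptional event, the initial guess satisfies $Z\le\theta\le e^{4v}Z$.

Call a pass of the loop *successful* if, for every $i$, a majority of the chains satisfy $\mathcal G_i$. Given any history with $\theta\ge Z$, the pass fails with probability at most $ne^{-N/8}$.

If a successful pass halves $\theta$, then $Z\le0.28\,\theta$, so the new guess is still at least $Z$. Thus successful passes cause fewer than $6v$ halvings. If a successful pass exits, then $Z>0.22\,\theta$, so (24) holds for the entrywise medians.

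The total failure probability is at most $(1+7vn)e^{-N/8}\le\delta$. The number of queries is at most $N+7vNT$, which gives the stated bound. ∎

### B.5 Proof of Theorem 3.3

In each construction below, the conditional mean $\mathbb E_p[f\mid x_1]$ takes a value $Z_1$ at $b_0$ and a common value $Z_0$ elsewhere. Hence

$$
\pi_1(b_0)-q=q(1-q)(Z_1-Z_0)/Z .
$$

We construct a null instance with $Z_1=Z_0$, and a random alternative with $Z_1-Z_0\ge a/4$ and $Z\le3$. Their marginals differ by at least $2\eta$, so no output is correct for both.

Run the algorithm on both with the same internal randomness. With probability at least $1/2$, the null run must query a point where they differ. If each of its queries does so with probability at most $w$, then

$$
K\ge1/(2w).\tag{25}
$$

All the predictors below are positive. Rescaling $f$ and $e^s$ by a common deterministic constant makes them at most one, as in (1).

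**Part (a).** Put $\Gamma'=\max_\beta\kappa^\beta\prod_{i\ge2}\lambda_i(\beta)$. Lemma 2.1 gives $\Gamma'\ge\Gamma(\kappa)/\cosh(d_1/4)$. We may assume $\Gamma'\ge24$.

The null instance is $f=1$, $s=\log\kappa$. Its queries are independent of the random choices below, even if the algorithm is adaptive.

*Suppose that $\Gamma'\ge6\kappa$.* Choose a maximizing $\beta$ and maximizers $h_i$ for $\lambda_i(\beta)$, shifted so that $\mathbb E_{p_i}e^{h_i}=1$. Take independent uniform permutations $\sigma_i$ of $\mathcal A$, and put

$$
g(x)=\sum_{i\ge2}h_i(\sigma_i(x_i)),\qquad u=g-a\mathbf 1\{x_1\ne b_0\}.
$$

Define the alternative by

$$
s=\max\{\log\kappa,u\},\qquad f=\begin{cases}e^u&\text{if }u>\log\kappa,\\1&\text{otherwise}.\end{cases}
$$

The function $s$ has the required sensitivities, and $f\le e^s\le\kappa f$. Thus the pair belongs to $\mathcal F(\kappa)$. Also $Z\le1+\mathbb E_pe^g=2$.

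Since $\mathbb E_pe^{\beta g}=\kappa^\beta/\Gamma'$,

$$
\mathbb E_p\left[e^g\mathbf 1\{g\le\log\kappa+1\}\right]\le(e\kappa)^{1-\beta}\kappa^\beta/\Gamma'\le1/2 .
$$

The predictor is nondecreasing in $u$, so $Z_1-Z_0\ge(1-e^{-a})/2\ge a/4$.

For a fixed query point $x$, the value $g(x)$ has the same law over the permutations as $g$ has under $p$. The instances differ at $x$ only if $g(x)>\log\kappa$. By Markov's inequality applied to $e^{\beta g}$, this has probability at most $1/\Gamma'$. Thus (25) gives $K\ge\Gamma'/2$.

*Suppose that $\Gamma'<6\kappa$.* Then $\kappa>4$. Choose a uniformly random subset $E$ of $\mathcal A^{n-1}$ of size $\lceil|\mathcal A|^{n-1}/\kappa\rceil$. Its density lies in $[1/\kappa,2/\kappa]$.

Keep $s=\log\kappa$, and set $f=\kappa$ on $\{b_0\}\times E$ and $f=1$ elsewhere. This pair lies in $\mathcal F(\kappa)$, with $Z_1-Z_0\ge3/4$ and $Z\le3$. Now (25) gives $K\ge\kappa/4\ge\Gamma'/24$.

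**Part (b).** Define $g$ as above, using the maximizers in the definition of $I$, again with $\mathbb E_{p_i}e^{h_i}=1$. Put $g_0=I-\sqrt V-1$. Take $s=\log f$ for the two predictors

$$
f_{\rm null}=e^g,\qquad f_{\rm alt}=\exp\left(g-\mathbf 1\{x_1\ne b_0\}\min\{a,(g-g_0)_+\}\right).
$$

Both guides have the required sensitivities, because $y\mapsto y-\min\{a,(y-g_0)_+\}$ is $1$-Lipschitz and $a\le d_1$.

Under the product measure $e^gp$, the variable $g$ has mean $I$ and variance at most $V/4$. By Chebyshev's inequality, $g\ge g_0+a$ with probability at least $3/4$. The alternative therefore has $Z\le1$ and $Z_1-Z_0\ge\frac34(1-e^{-a})\ge a/4$.

The instances agree wherever $g\le g_0$. Non-adaptive queries are independent of the permutations. Since $\mathbb Ee^{g(x)}=1$, each query has $g>g_0$ with probability at most $e^{-g_0}$. Apply (25). ∎

## C Discussion of Related Work

**Importance sampling.** Agapiou et al. (2017) and Chatterjee & Diaconis (2018) describe the sample size through the $\chi^2$ and KL divergences. Block & Polyanskiy (2023) treat approximate rejection sampling. Block & Shetty (2026) characterize normalizing-constant estimation through integrated coverage, and sharpen the guarantees for self-normalized estimators. These works evaluate the weight at independent proposal samples, so Theorem 3.3(b) applies to their estimators.

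**Lipschitz tilts.** The closest work is arXiv:2612.35381. It determines the dimension-free query complexity of exact sampling from a Lipschitz tilt of a Gaussian. It also identifies the obstacle exploited in Theorem 3.3(a): a region of small base measure can carry the tilted mass. The limit $L\to0$ of Corollary 4.1 is a discrete counterpart of that problem, and we claim no new result for Gaussians.

The results here concern other regimes as well. At non-vanishing sensitivities the exponent is not quadratic and depends on the posterior. The predictor need only be dominated by a Lipschitz tilt, and (4) adapts to the instance. For functional inequalities and transport maps for log-Lipschitz perturbations, see Fathi et al. (2023).

**Guidance for diffusion and flow models.** Wu et al. (2026) guide masked diffusion using completions from a factorized prediction head. Dandapanthula & Boffi (2026) study the finite-sample bias of plug-in guidance. Phunyaphibarn & Sung (2026) run Metropolis–Hastings on clean samples, targeting the tilted distribution itself. Our chain also moves among clean samples, but targets a mixture containing the envelope.

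**Techniques.** Sampling a mixture of temperatures and reweighting is the idea of umbrella sampling and simulated tempering (Torrie & Valleau, 1977; Marinari & Parisi, 1992). The constant term in $\Psi$ is a defensive component (Hesterberg, 1995).

App. B.2 combines Marton's (1986) sequential coupling with the canonical-path method (Jerrum & Sinclair, 1989). App. B.3 perturbs Herbst's argument by a test function. The variance bound (21) uses the variational principle of Kipnis & Varadhan (1986). The hyperbolic cosine in Lemma 2.1 is a form of the Kantorovich inequality. To our knowledge, the weighted coupling of Lemma B.1, the resulting energy inequality and the query bound in terms of (4) are new.
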